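# A Few Bits Go a Long Way: Tight Randomness Bounds for Higher-Order Recurrent Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenbluth and Grohe proved that recurrent graph neural networks with random initialization compute all computable functions of connected $n$-vertex graphs, using $O(\log n)$ random bits per node. We determine how far this budget can be lowered throughout the Weisfeiler-Leman hierarchy. At order $k$, where the network sees all ways of marking $k$ vertices, $\Theta(1+\frac{\log n}{k+1})$ bits per node are necessary and sufficient, for all $k$ up to a constant fraction of $n$. The upper bound holds with zero error. The lower bound holds even with two-sided error, and for every method bounded by the $(k+1)$-dimensional Weisfeiler-Leman algorithm.

The upper bound rests on a theorem about graphs. Coloring the vertices of any graph at random, from a palette of sufficiently large constant size, brings its Weisfeiler-Leman dimension down to $O(\log n)$ with high probability. With a sufficiently small constant entropy per vertex, the dimension can remain linear.

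## 1 Introduction

**Recurrent Networks and Random Initialization.** A recurrent graph neural network (R-GNN) applies one fixed message-passing layer repeatedly. Rosenbluth and Grohe (2025) showed that R-GNNs compute every computable node function that is invariant under Color Refinement. To get past this invariance they use random node initialization (Abboud et al. 2021; Sato, Yamada, and Kashima 2021), giving each node a label of $3\log n$ random bits. The labels are likely to be distinct, and then every node of a connected graph can reconstruct the input. The network becomes universal at a cost of $O(n\log n)$ random bits.

An argument that relies on distinct labels needs at least $\log n$ bits per node. We ask how many bits universality itself needs.

**Higher Orders.** The other standard way to strengthen a GNN is to raise its order, by passing messages between tuples (Morris et al. 2019) or by processing all ways of marking $k$ vertices (Qian et al. 2022). Such networks are bounded by the Weisfeiler-Leman (WL) algorithm of dimension $k+O(1)$. Without randomness they therefore need order $\Omega(n)$ to be universal (Cai, Fürer, and Immerman 1992).

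This gives two extremes: logarithmically many bits at order zero, and no bits at linear order. It is not evident that a constant number of bits helps at all. Each label is then shared by a constant fraction of the nodes, and a graph can have exponentially many equitable partitions that the labels might fail to break.

**Limited Randomness.** The closest work is by Nerem et al. (2026). They construct graphs on which ordinary message passing with $q$ random colors needs $\exp(\Omega(n/q^{10}))$ trials, so a single trial needs $\Omega(\log n)$ bits per node. They also show that a fixed palette and a fixed WL dimension are incomparable in power. We study the two resources in combination.

Anastos, Kwan, and Moore (2024) show that refinement algorithms canonize any graph after a small random perturbation of its edges. A perturbation of that kind changes the function value we want to compute, whereas node labels leave the graph intact.

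**New Results.** We prove the following.

1. For R-GNNs of order $k$ (Thm. 4.1):
   - a. $O(1+\frac{\log n}{k+1})$ bits per node suffice to compute any computable graph embedding with zero error, on all graphs.
   - b. $\Omega(1+\frac{\log n}{k+1})$ bits of entropy per node are necessary for all $k\le\varepsilon n$, already to decide one polynomial-time property with bounded error.
2. For the WL dimension (Cor. 5.1):
   - a. If $b$ exceeds an absolute constant, then $b$ random bits per vertex reduce the dimension of every graph to $O(1+\frac{\log n}{b})$, and this is tight.
   - b. Below a smaller constant entropy per vertex, the dimension can remain $\Omega(n)$.

So the $O(n\log n)$ bits of Rosenbluth and Grohe are optimal at every constant order. The budget falls to $\Theta(n)$ at order $\log n$, and it stays there up to linear order. Our constants are large, and the results are asymptotic.

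Several ingredients come from earlier work. We complement edges between color classes as do Kiefer, Schweitzer, and Selman (2022), and our notion of depth is a variant of that of Kiefer and Neuen (2024). The idea that vertices with nearly equal neighborhoods yield a sparse graph after complementation appears in Gajarský et al. (2020). The lower bound combines Cai-Fürer-Immerman graphs, the twist-moving strategy in the form used by Dawar and Richerby (2007), and a parity over many blocks as in Nerem et al. The main new argument is the upper bound on depth, Theorem 4.2.

**Roadmap.** Section 3 defines R-GNNs of order $k$ and a depth parameter that bounds the order needed to reconstruct a graph. Section 4 states the main theorem and reduces it to a sequence of lemmas. Section 5 draws consequences. The appendix proves the lemmas.

## 2 Preliminaries

Graphs are finite, simple and undirected. Every vertex has a bit-string *feature*, all features in a graph have the same length, and isomorphisms preserve features. We write $N(v)$ and $N[v]$ for the open and closed neighborhood. The input graph has $n\ge2$ vertices, and logarithms are binary. A *graph embedding* is an isomorphism-invariant map from graphs to bit-strings.

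A partition of $V(G)$ into *cells* is *equitable* if, for all cells $X,Y$, all vertices of $X$ have the same number of neighbors in $Y$. It is *discrete* if all cells are singletons. When features are constant on cells, its *table* lists these numbers together with the size and feature of each cell.

The *stable partition* is the coarsest equitable partition with constant features. Its table, with cells in canonical order, is the *sketch* $\mathrm{sk}(G)$. Running Color Refinement on the cells of any table of $G$ computes $\mathrm{sk}(G)$ in polynomial time.

An R-GNN repeatedly applies a fixed ReLU network with rational weights to each node's state and the sum of its neighbors' states. The initial state contains the graph size, the feature length and the node's feature. A node's output is read when its finishing indicator becomes $1$. We use the following form of the main theorem of Rosenbluth and Grohe. It incorporates their result that every node of a connected graph can compute the sketch.

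**Theorem 2.1** (Rosenbluth and Grohe 2025). *On a connected graph $H$, the output of an R-GNN at $x$ is determined by $\mathrm{sk}(H)$ and the cell of $x$. Conversely, every computable function of these two data is computed by one R-GNN on all connected graphs, with polynomial time overhead.*

A *labeling* is a map $\chi:V(G)\to\{0,1\}^b$. The graph $G^\chi$ has $\chi(v)$ appended to the feature of $v$, in an encoding from which both parts can be recovered. Labels are independent and identically distributed. They are uniform unless we say otherwise.

In each round of the *bijective $K$-pebble game* on $G$ and $H$, Spoiler picks up one of $K$ pebble pairs, Duplicator names a bijection $\varphi:V(G)\to V(H)$, and Spoiler places the pair on some $(x,\varphi(x))$. We write $G\equiv_KH$ if Duplicator can keep the pebbled map a partial isomorphism forever. For $K\ge2$, this holds exactly when $(K-1)$-dimensional WL does not distinguish the graphs (Cai, Fürer, and Immerman 1992; Hella 1996). In particular, $\equiv_2$ is equality of sketches. The *WL dimension* of $G$ is the least $K-1\geq 1$ such that $G\equiv_KH$ implies $G\cong H$.

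## 3 Higher-Order Information

For $\bar u\in V(G)^k$, let $(G,\bar u)$ be $G$ with the feature of each vertex $v$ extended by $k$ bits that record for which $i$ we have $v=u_i$.

**Definition 3.1.** The tuples over $V(G)$ of length at most $k$ form a tree under extension, rooted at the empty tuple. The graph $M_k(G)$ consists of this tree and, for each leaf $\bar u$, a copy of $(G,\bar u)$ whose vertices are all joined to $\bar u$. The feature of a tree node says that it is a tree node and gives its level.

To run an R-GNN $\mathcal N$ *at order $k$* is to run it on $M_k(G)$. Its output at the root is denoted $\mathcal N_k(G)$.

Order $0$ is an R-GNN with a virtual node. The graph $M_k(G)$ is always connected and has $O(n^{k+1})$ vertices. Let $\mathrm{tree}_k(G)$ be the isomorphism type of the tuple tree with each leaf $\bar u$ annotated by $\mathrm{sk}(G,\bar u)$.

**Lemma 3.2.** *Each of $\mathrm{tree}_k(G)$ and $\mathrm{sk}(M_k(G))$ is computable from the other in time polynomial in the size of $M_k(G)$. If $G\equiv_{k+2}H$, then $\mathrm{tree}_k(G)=\mathrm{tree}_k(H)$, and hence $\mathcal N_k(G)=\mathcal N_k(H)$ for every R-GNN.*

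Let $\pi$ be equitable. The *density* of two cells $X,Y$, possibly equal, is the fraction of pairs of distinct vertices in $X\times Y$ that are adjacent, or $0$ if there are no such pairs. The cells form a *mixed pair* if their density lies strictly between $0$ and $1$. A *flip* of $\pi$ is a graph $D$ on $V(G)$ that contains, for each mixed pair, either its edges or its non-edges, and contains nothing else.

The mixed pairs form a graph on the cells. The union of the cells in one component of this graph is a *cluster*. A cluster is *balanced* if one of its mixed pairs has density exactly $1/2$.

**Definition 3.3.** Take the stable partition of $H$. Every balanced cluster is a *piece* of $H$. In every other cluster, the pieces are the components of the flip that takes the sparser option in each mixed pair.

Let $H\langle u\rangle$ be the subgraph of $H$ induced by the piece of $u$, with cell indices as features and with $u$ flagged. The graph $H$ has *depth at most $k$* if its stable partition is discrete, or if $k\ge1$ and every piece contains a vertex $u$ such that $H\langle u\rangle$ has depth at most $k-1$.

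Depth is the length of a game. In each *move* an adversary picks a piece, we pick a vertex $u$ in it, and play continues on $H\langle u\rangle$. The game ends when the stable partition is discrete.

**Lemma 3.4.** *There is an algorithm that, given $\mathrm{tree}_k(G)$, outputs either a graph isomorphic to $G$ or a null value $\bot$. It outputs a graph whenever $G$ has depth at most $k$. Its running time is polynomial in the size of $M_k(G)$.*

## 4 Main Result

**Theorem 4.1.** *There are constants $c,\varepsilon>0$ such that the following hold.*

1. *For every computable graph embedding $F$ there is one R-GNN $\mathcal N$ with $\mathcal N_k(G^\chi)\in\{F(G),\bot\}$ for all $G,k,b,\chi$. If $b\ge c\,(1+\frac{\log n}{k+1})$, then for every $n$-vertex graph $G$,*
$$\Pr[\mathcal N_k(G^\chi)=F(G)]\ge1-1/n.$$
*If $F$ is computable in polynomial time, then $\mathcal N$ uses time polynomial in the size of $M_k(G^\chi)$.*

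2. *There is a polynomial-time Boolean graph embedding $\mathrm{Par}$ with the following property. Let $n$ be large, let $0\le k\le\varepsilon n$, and let the labels have any distribution of Shannon entropy at most $\varepsilon\,(1+\frac{\log n}{k+1})$. Then for every $\equiv_{k+2}$-invariant function $\Phi$, in particular for every $\mathcal N_k$, some connected $n$-vertex graph $G$ has*
$$\Pr[\Phi(G^\chi)=\mathrm{Par}(G)]\le1/2+O(1/n).$$

Part 1 follows from a bound on depth.

**Theorem 4.2.** *Let $G$ be any $n$-vertex graph and let $b\ge2^{21}$. With probability at least $1-1/n$, the depth of $G^\chi$ is at most $2+3264(\log n)/b$.*

### 4.1 Describing Surviving Pairs

Fix $G$ with vertex set $V$. Two vertices whose neighborhoods differ in $d$ places stay in one cell with probability at most $(2+d)^{-\Omega(b)}$. Naming them takes $2\log n$ bits, which is too much for a union bound. We show that a long game produces many such pairs that can be named with $O(\log(2+d))$ bits each, on average.

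Let $\delta(x,y)=|N(x)\triangle N(y)|$, which is a pseudometric. For an equitable partition $\pi$, the *weight* $\omega(x)$ is the least integer $j\ge1$ such that the cell of $x$ has $\delta$-diameter at most $2^j$. The first lemma gives one sparse structure that serves all equitable partitions at once.

**Lemma 4.3.** *There is a symmetric function $\ell:V^2\to\{1,2,\ldots,\infty\}$, depending only on $G$, such that:*

1. *for all $x$ and all finite $j$, at most $2^{12j}$ vertices $y$ have $\ell(x,y)=j$;*
2. *every equitable partition $\pi$ has a flip $D_\pi$ whose edges $xy$ all satisfy $\ell(x,y)\le\max(\omega(x),\omega(y))$.*

A *tour* is a sequence of ordered pairs of vertices in which each step is one of the following:

- $(x,y)\to(x',y)$, at cost $\ell(x,x')$;
- $(x,y)\to(x,y')$, at cost $\ell(y,y')$;
- the *jump* $(x,y)\to(x,x)$, at cost $1$.

For $u\ne v$, let $S(u,v)=\{u,v\}\cup(N(u)\triangle N(v))$. The *gain* of the pair is $g(u,v)=\log|S(u,v)|\ge1$. The gain $g(L)$ of a list $L$ of pairs is the sum of their gains.

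**Lemma 4.4.** *Let $\pi$ be equitable, and let $C$ be a component of $D=D_\pi$ with $|C|\ge2$. There are a nonempty list $L=L(\pi,C)$ of pairs and a starting pair, each consisting of two distinct vertices of a common cell, such that:*

1. *the sets $N_D[u]$ for $(u,v)\in L$ are pairwise disjoint;*
2. *every pair in $C^2$ is reached from the starting pair by a tour of cost at most $270\,g(L)$ that visits the pairs of $L$ in order.*

### 4.2 Bounding the Depth

**Definition 4.5.** A *descent* is a nonempty sequence $(\pi_1,C_1),\ldots,(\pi_m,C_m)$ of partitions and components as in Lemma 4.4, with lists $L_i=L(\pi_i,C_i)$, such that for all $i<m$:

- $\pi_{i+1}$ refines $\pi_i$;
- all non-singleton cells of $\pi_{i+1}$ lie in $C_i$;
- all vertices occurring in $L_i$ are singletons in $\pi_{i+1}$.

Its *record* is $(L_1,\ldots,L_m)$ and its *gain* is $\sum_ig(L_i)$. It *survives* $\chi$ if $\chi$ is constant on the cells of $\pi_1$.

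The set of descents depends only on $G$.

**Lemma 4.6.** *Let $g\ge0$. If every descent that survives $\chi$ has gain at most $g$, then $G^\chi$ has depth at most $2+4g$.*

**Lemma 4.7.** *For every integer $t\ge1$, there are at most $n^22^{5130t}$ records of gain at most $t$.*

**Lemma 4.8.** *For a record of gain $g$, the probability that some descent with this record survives $\chi$ is at most $2^{-bg/68}$.*

*Proof of Theorem 4.2.* Consider the records whose gain $g$ has $\lceil g\rceil=t$. They satisfy $g\ge t/2$. By Lemmas 4.7 and 4.8, a descent with such a record survives with probability at most
$$n^2\,2^{5130t}\,2^{-bt/136}\le n^2\,2^{-t}\,2^{-bt/272},$$
where we use $b/272\ge5131$. For $t>816(\log n)/b$ this is at most $2^{-t}/n$. Sum over these $t$ and apply Lemma 4.6. ∎

*Proof of Theorem 4.1(1).* Given $\mathrm{sk}(M_k(G^\chi))$, compute $\mathrm{tree}_k(G^\chi)$ and run the algorithm of Lemma 3.4. If it returns a graph, remove the labels and evaluate $F$. Otherwise, and on malformed inputs, output $\bot$. By Theorem 2.1, one R-GNN does all of this.

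Let $c=2^{21}$. For $k\ge3$ we have $k-2\ge(k+1)/4$, so Theorem 4.2 gives depth at most $k$ with probability at least $1-1/n$. For $k\le2$ we have $b\ge3\log n$. The labels are then distinct with probability at least $1-1/n$, in which case the depth is $0$. ∎

### 4.3 The Lower Bound

**Lemma 4.9.** *There are a constant $\gamma\in(0,1)$ and a polynomial-time Boolean graph embedding $\mathrm{Par}$ with the following property. Let $n$ be large, let $K\ge2$, and let the labels have any distribution of entropy $\eta$. Suppose that*

- *(a) $\eta\le\gamma$ and $K\le\gamma n$, or*
- *(b) $\eta>\gamma$ and $K\eta\le\gamma\log n$.*

*Then there is a nonempty finite family of connected graphs on a common set of $n$ vertices that, with probability $1-O(1/n)$ over $\chi$, splits into pairs $\{G,H\}$ with $G^\chi\equiv_KH^\chi$ and $\mathrm{Par}(G)\ne\mathrm{Par}(H)$.*

*Proof of Theorem 4.1(2).* Let $\varepsilon=\gamma/4$ and $K=k+2$, and let $\eta$ be the entropy. If $\eta\le\gamma$, then (a) holds for large $n$. Otherwise $\eta/2\le\eta-\varepsilon\le\varepsilon(\log n)/(k+1)$, and (b) follows from $K\le2(k+1)$.

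Whenever the family splits into pairs, $\Phi$ is correct on at most half of its graphs. Averaging over the family gives the required graph. ∎

## 5 Further Results

The bounds can be stated without reference to neural networks.

**Corollary 5.1.**

1. *If $b\ge2^{21}$, then for every $n$-vertex graph $G$, the WL dimension of $G^\chi$ is $O(1+\frac{\log n}b)$ with probability at least $1-1/n$.*
2. *For every $b\ge1$ there are $n$-vertex graphs for which it is $\Omega(1+\frac{\log n}b)$ with probability $1-O(1/n)$.*
3. *For every label distribution of entropy at most $\gamma$ there are $n$-vertex graphs for which it is $\Omega(n)$ with probability $1-O(1/n)$.*

*Proof.* Suppose that $G^\chi$ has depth at most $k$ and $H\equiv_{k+2}G^\chi$. The two graphs have the same tree, so the algorithm of Lemma 3.4 outputs a graph isomorphic to both. Part 1 now follows from Theorem 4.2. Parts 2 and 3 follow from Lemma 4.9, since paired graphs are not isomorphic. ∎

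The upper bound also holds for node-level functions.

**Corollary 5.2.** *For every computable isomorphism-invariant function $F(G,v)$ there is an R-GNN whose output on $M_{k+1}(G^\chi)$ at the tuple $(v)$ is $F(G,v)$ or $\bot$. If $b\ge c\,(1+\frac{\log n}{k+1})$, it is $\bot$ with probability at most $1/n$.*

*Proof.* The subtree below $(v)$ is $\mathrm{tree}_k$ of $G^\chi$ with $v$ flagged. Apply the proof of Theorem 4.1(1) to this graph. ∎

## 6 Concluding Remarks

We determined, up to a constant factor, the number of random bits per node that universality requires at every order $k\le\varepsilon n$. Reaching a constant number requires order $\Theta(\log n)$, and hence an input $M_k$ of quasi-polynomial size.

Corollary 5.1 shows that the worst-case dimension drops from linear to logarithmic between two constant amounts of randomness. Our two constants are far apart, and we did not try to optimize them. We do not know on which side one fair bit per vertex lies.

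## Appendix A: Higher-Order Information

We use three elementary facts about an equitable partition $\pi$ and a flip $D$ of it.

- **(F1)** Whether $G$ and $D$ agree on two distinct vertices depends only on their cells. Hence $\pi$, and every equitable refinement of $\pi$, is equitable for $D$. For $u\neq v$ in one cell, $S(u,v)$ is the same in $G$ and in $D$.
- **(F2)** In a mixed pair $X,Y$, every $x\in X$ has both a neighbor and a non-neighbor in $Y\setminus\{x\}$. So both cells have at least two vertices, and $x$ has a $D$-neighbor in $Y$.
- **(F3)** If $\{u\}$ is a cell of an equitable partition of a graph, then the component of $u$ is the union of the cells reachable from $\{u\}$. Indeed, if some vertex of a cell $Y$ has a neighbor in a cell $X$, then all vertices of $Y$ do.

### Proof of Lemma 3.2

Make every tuple a singleton and take the stable partition of every copy. This gives an equitable partition of $M_k(G)$ whose table is given by $\mathrm{tree}_k(G)$, and the table yields the sketch.

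Conversely, the sketch says how many children each tree node has in each cell, so we can unfold the tree from its root. For a leaf $\bar u$, the stable partition of $M_k(G)$ restricts to an equitable partition of the copy $(G,\bar u)$. Its cell sizes are the neighbor counts of the leaf, and its degrees appear in the sketch. This table yields $\mathrm{sk}(G,\bar u)$.

Now suppose $G\equiv_{k+2}H$, and let Spoiler place the first $k$ pebble pairs in turn. Duplicator's bijections define an isomorphism of the tuple trees. At matched leaves $\bar u,\bar v$ she wins with the two remaining pairs, so $\mathrm{sk}(G,\bar u)=\mathrm{sk}(H,\bar v)$. The claim about R-GNNs follows from Theorem 2.1. ∎

### Proof of Lemma 3.4

Let $\mathrm{code}_0(H)=\mathrm{sk}(H)$. For $j\geq1$, let $\mathrm{code}_j(H)$ consist of $\mathrm{sk}(H)$ and the multiset of all $\mathrm{code}_{j-1}(H\langle u\rangle)$ with $u\in V(H)$.

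*Computing the code.* For a leaf $\bar u$, let $H_0=G$ and $H_i=H_{i-1}\langle u_i\rangle$, for as long as $u_i\in V(H_{i-1})$. Let $\sigma$ be the stable partition of $(G,\bar u)$. We claim that $V(H_i)$ is a union of $\sigma$-cells on which the features of $H_i$ are constant, and that these cells and features are computable from $\mathrm{sk}(G,\bar u)$.

This holds for $i=0$. If it holds for $i$, then $\sigma$ restricts to an equitable partition of $H_i$ with a known table. From it we obtain $\mathrm{sk}(H_i)$, the stable cell containing each $\sigma$-cell, and the clusters. We also learn whether $u_{i+1}\in V(H_i)$. If so, its piece is either a cluster or its component in a known flip. By (F1) and (F3), the latter is a computable union of $\sigma$-cells. This proves the claim.

To obtain $\mathrm{code}_k(G)$, delete the tree nodes at which $H_i$ is undefined and annotate the others with $\mathrm{sk}(H_i)$.

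*Decoding.* We decode $\mathrm{code}_j(H)$ recursively. If the sketch is discrete, it spells out $H$. If it is not and $j=0$, return $\bot$. Otherwise run the decoder on every element of the multiset, and repeat the following until the multiset is empty.

1. If no remaining element was decoded to a graph, return $\bot$.
2. Take one that was, and remove the flag to obtain a graph $P$.
3. For each $u\in V(P)$, delete from the multiset one occurrence of $\mathrm{code}_{j-1}$ of $P$ with $u$ flagged.

By induction, $P$ is isomorphic to a piece that has not yet been recovered. So the multiset always consists of the codes belonging to the unrecovered pieces. If $H$ has depth at most $j$, every piece has a decodable code, and the loop does not fail.

It remains to assemble the pieces. Two vertices in different pieces are adjacent exactly when their cells have density above $1/2$. The sketch gives these densities and the original features.

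There are $O(n^k)$ recursive calls, each doing work polynomial in the size of $M_k(G)$. ∎

## Appendix B: Main Result

### Proof of Lemma 4.3

Fix $j\ge1$ and let $d=2^j$. List the vertices within $\delta$-distance $2d$ of $x$ in order of distance, with $x$ first and other ties broken in a fixed way. Let $B_j(x)$ consist of the first $16d$ of them, or of all of them if there are fewer. Define
$$Q_j(x)=\bigcup_{x'\in B_j(x)}\big(N(x)\triangle N(x')\big),\qquad R_j(x)=\bigcup_{y\in Q_j(x)}B_j(y).$$
Then $Q_j(x)\subseteq R_j(x)$, and $|R_j(x)|\le16d\cdot2d\cdot16d\le2^{12j}$. Let $\ell(x,y)$ be the least $j$ with $y\in R_j(x)$ and $x\in R_j(y)$. This gives part 1.

For part 2 we treat each mixed pair $X,Y$ separately. Let $j$ be the larger of the two weights, so that both cells have diameter at most $d=2^j$, and drop the index $j$. Call a cell *crowded* if $|B(x)|=16d$ for all its vertices $x$.

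If $X$ is not crowded, then some $x_0\in X$ has fewer than $16d$ vertices within distance $2d$. These include all vertices within distance $d$ of any $x\in X$. Hence $X\subseteq B(x)$ for all $x\in X$. The same applies to $Y$.

*Case 1: one of the two cells is not crowded.* We show that $Y\subseteq R(x)$ for every $x\in X$.

If $X$ is not crowded, then by (F2) every $y\in Y$ has a neighbor and a non-neighbor in $X\subseteq B(x)$. So $y\in Q(x)$.

Otherwise $X$ is crowded and $Y$ is not. Take a neighbor $y_1$ and a non-neighbor $y_2$ of $x$ in $Y$. If neither were in $Q(x)$, then all $16d$ vertices of $B(x)$ would be adjacent to $y_1$ and not to $y_2$, contradicting $\delta(y_1,y_2)\le d$. So some $y_i$ lies in $Q(x)$, and $Y\subseteq B(y_i)\subseteq R(x)$.

By symmetry, $X\subseteq R(y)$ for every $y\in Y$. Thus $\ell\le j$ on $X\times Y$, and $D_\pi$ may keep the edges of $G$ on this pair.

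*Case 2: both cells are crowded.* Let $a$ be the adjacency matrix of $G$, and let $\bar a(x,y)$ be its average over $B(x)\times B(y)$. Call $(x,y)\in X\times Y$ *remote* if $y\notin Q(x)$ or $x\notin Q(y)$.

Suppose $y\notin Q(x)$. Then column $y$ equals $a(x,y)$ on all $16d$ rows of $B(x)$, and every column in $B(y)$ differs from it in at most $2d$ rows. With the symmetric case, this shows that every remote pair satisfies
$$|\bar a(x,y)-a(x,y)|\le2/16.$$

For $x_1,x_2\in X$, every vertex of $B(x_1)$ is within distance $5d$ of every vertex of $B(x_2)$. Hence $|\bar a(x_1,y)-\bar a(x_2,y)|\le5/16$. The same holds in the second argument.

So the values of $a$ on two remote pairs differ by at most $(2+5+5+2)/16<1$, which means that they are equal. Choose the option in which the remote pairs are non-edges of $D_\pi$. Every edge $xy$ then has $y\in Q(x)$ and $x\in Q(y)$, and so $\ell(x,y)\le j$. ∎

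### Proof of Lemma 4.4

All walks below are in $D$. An edge $xy$ has weight $\max(\omega(x),\omega(y))$, and the weight of a walk is the sum over its edges. By Lemma 4.3, moving one coordinate of a tour along a walk costs at most the weight of the walk.

*Partners.* Let $u\in C$. Call $v\ne u$ a *partner* of $u$ if it lies in the cell of $u$ and $g(u,v)\ge\omega(u)/3$.

A partner always exists. The cell has a second vertex by (F2), and any such vertex works if $\omega(u)\le3$. Otherwise the cell has diameter above $2^{\omega(u)-1}$, so some $v$ in it has $\delta(u,v)>2^{\omega(u)-2}$. Then $g(u,v)\ge\omega(u)-2\ge\omega(u)/3$.

By (F1), every $v\neq u$ in the cell has $|S(u,v)|\le2|N_D[u]|$, with equality if $N_D[u]\cap N_D[v]=\emptyset$. Hence every vertex $v$ of the cell with $N_D[u]\cap N_D[v]=\emptyset$ is a partner.

*Peaks.* Call $x\in C$ a *peak* if all its $D$-neighbors have weight at most $2\omega(x)$. From any other vertex, step to a fixed neighbor of more than twice the weight. Repeating this leads from $x$ to a peak $p(x)$, along a walk of weight at most $2\omega(p(x))$.

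The *peak graph* joins $p(x)$ and $p(y)$ whenever $xy$ is an edge in $C$ and $p(x)\ne p(y)$. It is connected. Adjacent peaks $p,p'$ are joined by a walk of weight at most $3(\omega(p)+\omega(p'))$.

Consider the paths in the peak graph that have the fewest edges among all paths with the same ends, including single vertices. Among them choose $p_0,\ldots,p_m$ to maximize $r=\sum_i\omega(p_i)$. Any two vertices of $C$ are then joined by a walk of weight at most $6r$, obtained by climbing to their peaks and following such a path between them.

If $z\in N_D[p_i]\cap N_D[p_j]$, then $p(z)$ is equal or adjacent to each of $p_i$ and $p_j$ in the peak graph. Hence $|i-j|\le2$.

*Choosing the partners.* We choose partners $v_i$ of $p_i$ backwards, starting with any partner $v_m$ of $p_m$. Given $v_i$, take a walk $W_i$ from $p_i$ to $p_{i-1}$ of weight at most $3(\omega(p_i)+\omega(p_{i-1}))$. Since $\pi$ is equitable for $D$, there is a walk $W_i'$ from $v_i$ through the same sequence of cells. It has the same weight, and it ends at some $v'_{i-1}$ in the cell of $p_{i-1}$.

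If $N_D[p_{i-1}]\cap N_D[v'_{i-1}]=\emptyset$, put $v_{i-1}=v'_{i-1}$. Otherwise let $v_{i-1}$ be any partner of $p_{i-1}$. In this second case a walk of at most two edges joins $p_{i-1}$ to $v'_{i-1}$. It has weight at most $4\omega(p_{i-1})$, because $p_{i-1}$ is a peak.

*The tour.* Start at $(p_0,v_0)$. To get from $(p_{i-1},v_{i-1})$ to $(p_i,v_i)$, first bring the second coordinate to $v'_{i-1}$. Either it is there already, or a jump and the short walk achieve this at cost at most $5\omega(p_{i-1})$. Then move the two coordinates backwards along $W_i$ and $W'_i$.

Reaching $(p_m,v_m)$ in this way costs at most $17r$. From there, a walk, a jump and another walk reach any pair in $C^2$ at cost at most $6r+1+6r$. The total is at most $30r$.

Choose a residue class of indices modulo $3$ whose peaks have total weight at least $r/3$, and let $L$ list the pairs $(p_i,v_i)$ in this class. Their sets $N_D[p_i]$ are disjoint, and $g(L)\ge r/9$. So the tour costs at most $270\,g(L)$. ∎

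### Proof of Lemma 4.6

At each position $H$ of the game on $G^\chi$, extend the stable partition of $H$ by singletons to a partition $\pi$ of $V$. Vertices that share a cell and a piece have the same neighbors outside that piece. By induction, $\pi$ is therefore always equitable for $G$. Each move refines $\pi$, and $\chi$ is constant on its cells.

*Claim. For any flip $D$ of the current partition $\pi$, after any two moves the remaining vertices lie in one component of $D$.*

Let $U$ be the cluster that contains the first chosen piece, and let $D[U]$ have $q$ components. We may assume $q\ge2$. By (F2), every component meets every cell of $U$. For a mixed pair $X,Y$ in $U$, some component contains at most $|Y|/q$ vertices of $Y$, and it also contains a vertex of $X$. So the pair has density at most $1/q$ in $D$.

If $U$ is not balanced, then $D$ takes the sparser option in each mixed pair of $U$, and the chosen piece is a component of $D$.

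If $U$ is balanced, then $q=2$ and the piece is $U$. Once a vertex is flagged, both components are unions of new cells, by (F1) and (F3). No $D$-edge runs between them, so by (F1) no mixed pair does. The second piece therefore lies in one of them. This proves the claim.

We play in phases. At the start of phase $i$, let $\pi_i$ be the current partition, and make two arbitrary moves. If the game has not ended, the remaining vertices lie in a component $C_i$ of $D_{\pi_i}$ with $|C_i|\ge2$. Let $L_i=L(\pi_i,C_i)$.

In each further move, pick a vertex of $L_i$ in the chosen piece that has not been picked before, or any vertex if there is none. In the latter case all unpicked vertices of $L_i$ lie outside the piece and become singletons. So after at most $2|L_i|$ such moves all vertices of $L_i$ are singletons, and the phase ends.

The pairs $(\pi_i,C_i)$, if there are any, form a descent that survives $\chi$. Each phase with a list takes at most $2+2|L_i|\le4g(L_i)$ moves. A last phase without a list takes at most two. ∎

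### Proof of Lemma 4.7

In a descent, the starting pair for $(\pi_{i+1},C_{i+1})$ lies in a non-singleton cell of $\pi_{i+1}$, and so it belongs to $C_i^2$. The tours of Lemma 4.4 therefore concatenate to one tour, of cost at most $\lambda=270t$, that visits all pairs of the record in order. These pairs are distinct.

There are $n^2$ choices for the first pair of the tour, and $2^\lambda$ sequences of positive step costs with sum at most $\lambda$. From any pair there are at most $2\cdot2^{12j}+1\le2^{14j}$ steps of cost $j$. Hence there are at most $n^22^{15\lambda}$ tours.

The record is determined by saying, for each position of the tour, whether it begins a list, continues a list, or is unused. This leaves at most $3^{\lambda+1}\le2^{4\lambda}$ choices, and $19\lambda=5130t$. ∎

### Proof of Lemma 4.8

We derive constraints on $\chi$ from the record alone. We then select some of them, so that each involves many labels that no earlier selected constraint involves.

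*The constraints.* Let $\tau_i$ partition $V$ according to adjacency and equality with the vertices occurring in $L_1,\ldots,L_{i-1}$. In any descent with this record, these vertices are singletons of the equitable partition $\pi_i$. So $\pi_i$ refines $\tau_i$.

For $(u,v)\in L_i$, split $S(u,v)$ into
$$S^+=\{u\}\cup(N(u)\setminus N[v]),\qquad S^-=\{v\}\cup(N(v)\setminus N[u]).$$
Since $u$ and $v$ share a cell of $\pi_i$, every cell meets $S^+$ and $S^-$ in equally many vertices. If the descent survives, then for every class $T$ of $\tau_i$,
$$\sum_{x\in S^+\cap T}\chi(x)=\sum_{x\in S^-\cap T}\chi(x)\qquad\text{in }\mathbb Z^b.$$

When $S(u,v)\cap T$ is nonempty, we call this equation a *constraint*. The set $S(u,v)\cap T$ is its *support*, and the cardinality of the support is its *size*. Sizes are even. A product of numbers that are at least $2$ is at least their sum, so the logarithms of the sizes of all constraints add up to at least $g$.

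*Overlaps.* Fix one descent with this record. The *core* of the constraint above is the intersection of its support with $N_D[u]$, where $D=D_{\pi_i}$. By (F1), the split of $S(u,v)$ can also be made in $D$, and again it halves $S(u,v)$ within every cell. So the core contains at least half of the support. By Lemma 4.4(1), the cores that come from one list are disjoint.

Suppose that $x$ lies in the support $S(u,v)\cap T$ of a constraint from $L_i$. Its class in $\tau_{i+1}$ is contained in $S^+\cap T$ or in $S^-\cap T$. So any constraint from a later list whose support contains $x$ has at most half the size. Consequently:

$(*)$ *Any two constraints whose cores share a vertex differ in size by a factor of at least two.*

*Selection.* Process the constraints by nondecreasing size, breaking ties in a fixed way. Select a constraint if at least a quarter of its support is *fresh*, that is, outside the supports selected so far. The selection depends only on the record.

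A rejected constraint of size $s'$ has more than $s'/4$ core vertices that are not fresh. Let it charge $4(\log s')/s'$ to each of them, which is at least $\log s'$ in total.

Consider a vertex that is first covered by a selected support of size $s$. Only constraints of size at least $s$ charge it. The function $(\log t)/t$ is nonincreasing on the positive even integers. By $(*)$, the vertex therefore receives at most
$$4\sum_{i\ge0}\frac{\log s+i}{2^is}=\frac{8(\log s+1)}s\le\frac{16\log s}s.$$
Summing over all vertices gives $g\le17\sum_{\text{selected}}\log s$.

*Probability.* A selected constraint of size $s$ has $f\ge\max(1,s/4)$ fresh vertices. Condition on the labels of all other vertices, which decides all earlier selected constraints. In each of the $b$ coordinates, the constraint requires a binomial variable with parameters $f$ and $1/2$ to take one prescribed value. This has probability at most
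$$\binom f{\lfloor f/2\rfloor}2^{-f}\le\min\big(1/2,\;f^{-1/2}\big)\le s^{-1/4}.$$
The coordinates are independent. So all selected constraints hold with probability at most $\prod_{\text{selected}} s^{-b/4}\le2^{-bg/68}$. ∎

### Proof of Lemma 4.9

There is a constant $h\in(0,1]$ such that for every even $s\ge4$, some $3$-regular graph on $s$ vertices has at least $h|U|$ edges leaving each set $U$ of at most $s/2$ vertices. For large $s$ this follows from Bollobás (1988), and for bounded $s$ connectivity suffices. Call such a graph a *block*.

Deleting fewer than $hs/2$ edges from a block leaves a component with more than $s/2$ vertices, which we call the *giant*. Indeed, otherwise the boundaries of the components would have total size at least $hs$, while each deleted edge is counted at most twice. Put $\gamma=h/100$.

*The graphs.* Let $\Lambda$ be a disjoint union of $m$ blocks of size $s$, where $7ms<n$. For $f:V(\Lambda)\to\mathbb F_2$, the graph $G_f$ consists of:

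- two vertices $e^0,e^1$ for each edge $e$ of $\Lambda$;
- a vertex $(v,\alpha)$ for each $v\in V(\Lambda)$ and each assignment $\alpha$ of bits to the three edges at $v$ with sum $f(v)$, joined to the three vertices $e^{\alpha(e)}$;
- padding vertices and one vertex joined to all others, bringing the total to $n$.

Features of $O(\log n)$ bits name the edge $e$, the vertex $v$, or the extra vertex. A *class* is the set of vertices with one feature. We identify $(v,\alpha)$ with $v$ and the first two bits of $\alpha$, so that the vertex set does not depend on $f$.

Let $\mathrm{Par}=\sum_vf(v)$ on graphs isomorphic to some $G_f$, for an arbitrary $3$-regular $\Lambda$, and let $\mathrm{Par}=0$ on all other graphs. To compute it, name the two vertices of each edge class arbitrarily, check the form of the graph, and read off $f$. Exchanging the two names changes $f$ at both ends of the edge. So $\mathrm{Par}$ is well defined and computable in polynomial time.

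Call an edge $e=vw$ of $\Lambda$ *clean* if $\chi$ is constant on each of the classes of $e$, $v$ and $w$, and *dirty* otherwise. Call a block *usable* if it has fewer than $hs/2-3K$ dirty edges.

*Claim. Let $v_0$ lie in the giant of a usable block after its dirty edges are deleted, and let $f'=f+1_{v_0}$. Then $G_f^\chi\equiv_KG_{f'}^\chi$.*

A pebble on the class of an edge *occupies* that edge. A pebble on the class of a vertex occupies its three edges. At most $3K$ edges are occupied, so deleting the dirty and occupied edges from the block leaves a giant.

Let $T$ be a set of clean edges whose vector of degrees modulo $2$ is $1_{v_0}+1_w$. Define $\varphi_T$ outside the class of $w$ by
$$e^i\mapsto e^{i+1_T(e)},\qquad(v,\alpha)\mapsto(v,\alpha+1_T),$$
and let it fix the extra vertices. This is a partial isomorphism from $G_f$ to $G_{f'}$. It preserves $\chi$, because it moves vertices only within the classes of clean edges and of their ends.

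Duplicator maintains such $T$ and $w$, with $w$ in the current giant and with all pebbles placed according to $\varphi_T$. Initially $T=\emptyset$ and $w=v_0$. Picking up a pebble can only enlarge the giant.

She defines her bijection separately on each class $Z$. She chooses $w_Z$ in the giant that would remain if $Z$ were pebbled as well, and a path $P_Z$ from $w$ to $w_Z$ in the current giant. On $Z$ she plays $\varphi_{T\triangle P_Z}$.

This map is defined on $Z$ and on the pebbled vertices, since a vertex of $\Lambda$ with three occupied edges is not in a giant. It agrees with $\varphi_T$ on the pebbled vertices, since $P_Z$ avoids the occupied edges. If Spoiler plays in $Z$, she continues with $T\triangle P_Z$ and $w_Z$. This proves the claim.

If a usable block exists, we can choose $v_0$ as a function of $\chi$ alone. Then $f\mapsto f+1_{v_0}$ pairs up the graphs $G_f$ as required. It remains to choose $s$ and $m$ so that a usable block is likely. By Jensen's inequality, $t$ independent labels with distribution $\mu$ all agree with probability
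$$\sum_x\mu(x)^t\ge2^{-(t-1)\eta}.$$

*Case (a).* Take $m=1$ and the largest even $s$ with $7s<n$. Then $s\ge n/8$ for large $n$, so $3K\le24\gamma s<hs/4$.

An edge is dirty with probability at most $1-2^{-7\eta}\le7\gamma$. The expected number of dirty edges is thus at most $0.105\,hs$. Edges without a common end are dirty independently, so the variance is $O(s)$. By Chebyshev's inequality, with probability $1-O(1/n)$ at most $hs/4$ edges are dirty, and the block is usable.

*Case (b).* Let $s$ be the least even integer above $6K/h$, so that $s\le7K/h$, and let $m=\lfloor(n-1)/(7s)\rfloor$. Since $K<\log n$, we have $m=\Omega(n/\log n)$.

A block has $s$ classes of size four and $3s/2$ classes of size two. All its edges are therefore clean with probability at least
$$2^{-4.5s\eta}\ge n^{-31.5\gamma/h}\ge n^{-1/2},$$
and in that case it is usable. The blocks are independent, so the probability that none is usable is at most $\exp(-m/\sqrt n)=O(1/n)$. ∎
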